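# When Does HyperCube Training Find the Regular Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minimizers of the HyperCube objective for a finite group are known to be copies of the regular representation. To explain why optimization should find them, Huh and Jeong conjectured that every stationary point is *perfectly aligned*. We show that this fails for every nontrivial group. Moreover, every representation of the right dimension that contains all irreducibles gives a local minimum, strict up to unitary changes of basis. Hence every nonabelian group has spurious local minima. We then analyze training itself, for the full model with small random initialization and weak regularization. For every finite group, gradient flow learns all irreducible representations, one at a time. It converges to the regular representation with probability tending to one if and only if the group is abelian.

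## 1. Introduction

A model that discovers a group by gradient descent needs an objective whose optimum encodes the group, and dynamics that reach this optimum. For the HyperCube factorization of Huh (2025), the first requirement is understood. Huh and Jeong identified the global minimizers with the regular representation under their *Perfect Alignment Conjecture*, and Huh, Horesh and Jeong (2025) removed the assumption. The conjecture itself concerns all stationary points, and was left open. To our knowledge, so was the convergence of training.

Results on dynamics exist for other architectures. He et al. (2026) prove that individual neurons of a two-layer network align with single irreducible representations in a small-logit regime. Marchetti et al. (2026) derive stepwise learning of irreducibles within the alternating gradient flow framework, under an alignment assumption. The saddle-to-saddle picture that we use comes from Jacot et al. (2021). See also Kumar and Haupt (2025) for the first escape in deep homogeneous networks, and Pesme and Flammarion (2023) and Yarotsky et al. (2026) for diagonal models. In HyperCube, all irreducibles compete for the same hidden space, and the saddles are degenerate.

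We disprove the conjecture (Theorem 3) and follow the exact gradient flow through a complete sequence of saddles (Theorem 8). Both results rest on one sum-of-squares identity. Training first acquires each irreducible once. For an abelian group this fills the hidden space and gives the regular representation. For a nonabelian group some space is left, and it can be filled, permanently, with the wrong multiplicities.

## 2. Setup and notation

Let $G$ be a group of order $n\ge2$ with identity $e$. Its irreducible unitary representations $\pi$ have dimensions $d_\pi$ and characters $\chi_\pi$. Put $N_1=\sum_\pi d_\pi$. Then $N_1\le n$, with equality exactly when $G$ is abelian.

The parameters are complex $N\times N$ matrices $\Theta=(A_g,B_g,C_g)_{g\in G}$. HyperCube has $N=n$, but we allow other widths. We use $\langle X,Y\rangle=\frac1n\operatorname{Tr}(X^\dagger Y)$ and $|\Theta|^2=\sum_g(\|A_g\|^2+\|B_g\|^2+\|C_g\|^2)$. After relabeling the slices of $C$ by inversion, the model, target and objective are

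$$T_{ghk}=\tfrac1n\operatorname{Tr}(A_gB_hC_k),\qquad \delta_{ghk}=\mathbf 1\{ghk=e\},\qquad \mathcal H=\sum_{\rm cyc}\sum_{g,h}\|A_gB_h\|^2 ,$$

where $\sum_{\rm cyc}$ cycles the three factors. A point is *perfectly aligned* if $A_gB_h=C_k^\dagger/\|C_k\|^2$ and its cyclic shifts hold whenever $ghk=e$.

**Conjecture 1 (Perfect Alignment Conjecture of Huh and Jeong)** *Every stationary point of $\mathcal H$ subject to $T=\delta$ is perfectly aligned.*

Training uses the regularized squared loss of Huh (2025), which we scale as

$$F=\frac1{2n}\Big(\sum_{g,h,k}|T_{ghk}-\delta_{ghk}|^2+\lambda\mathcal H\Big).$$

Its gradient flow is given by the following equation and its cyclic shifts:

$$n\dot A_g=\sum_{h,k}(\delta-T)_{ghk}(B_hC_k)^\dagger-\lambda\sum_h\big(C_h^\dagger C_hA_g+A_gB_hB_h^\dagger\big).\tag{1}$$

Both $T$ and $\mathcal H$ are invariant under the *gauge* action $(U_1A_gU_2^\dagger,\,U_2B_gU_3^\dagger,\,U_3C_gU_1^\dagger)$ of $U(N)^3$.

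We use the center manifold theorem and two further standard facts.

**(S1)** The gradient flow of a real-analytic function on a sphere converges (Łojasiewicz, 1984). For almost every starting point, the limit has no linearly unstable direction (Lee et al., 2019, applied to the time-one map).

**(S2)** Consider a compact manifold of equilibria of a smooth vector field, whose normal eigenvalues have nonzero real parts. The local stable and unstable manifolds of the individual equilibria are unique. They depend $C^k$-smoothly on the equilibrium and on parameters, for every finite $k$. If there are no unstable directions, all nearby trajectories converge exponentially, and the limit depends continuously on the starting point (Fenichel, 1979).

## 3. Weighted Representations and Local Minima

### 3.1. Decomposition of the Second Variation

Fix $\lambda\ge0$ and multiplicities $m=(m_\pi)$ with $\sum m_\pi d_\pi\le N$. When $\lambda=0$ we require all $m_\pi\ge1$. Let $w_\pi$ be the positive root of

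$$m_\pi w^3+2\lambda d_\pi w=d_\pi .$$

Let $\rho=\bigoplus_\pi\pi^{\oplus m_\pi}$ act on the first $\sum m_\pi d_\pi$ coordinates, which we call *live*. The other $N_0$ coordinates are *idle*. Let $D$ act as the scalar $w_\pi$ on the copies of $\pi$. The **weighted representation** is

$$\Theta_m=(W,W,W),\qquad W_g=D\rho(g)\oplus0,$$

and $\mathcal O_m$ denotes its gauge orbit. For $m=d:=(d_\pi)$ it is a scalar multiple of the regular representation. A perturbation is *idle* if all its slices lie in the idle–idle block.

Since $\delta_{ghk}=\frac1n\sum d_\pi\chi_\pi(ghk)$, we have

$$\delta_{ghk}-T_{ghk}(\Theta_m)=2\lambda\,\kappa(ghk),\qquad \kappa:=\frac1n\sum_\pi d_\pi w_\pi\chi_\pi .\tag{2}$$

Define the Lagrangian $\mathcal L=\mathcal H-4\operatorname{Re}\sum\overline{\kappa(ghk)}\,T_{ghk}$. By (2),

$$2nF=\sum|T_{ghk}-T_{ghk}(\Theta_m)|^2+\lambda\mathcal L+\text{const}.\tag{3}$$

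**Lemma 2 (Second variation)** *The point $\Theta_m$ is critical for $\mathcal L$, and the Hessian there is positive semidefinite. Its kernel is the orthogonal sum of the tangent space of $\mathcal O_m$ and the idle perturbations. For $\lambda>0$ the same holds for $F$.*

**Proof** The formula for isotypic projections gives $\sum_k\overline{\kappa(ghk)}W_k=(W_gW_h)^\dagger$. Perturb $\Theta_m$ by $(a_g,b_g,c_g)$. The term of $\mathcal L$ linear in $a$ is $(2+2-4)\,n\operatorname{Re}\sum_g\langle D^2W_g,a_g\rangle=0$, and likewise for $b,c$. The quadratic term is $n^2q$, where

$$q=\sum_{\rm cyc}\mathbb E_{g,h}\Big[\|a_gW_h+W_gb_h\|^2-2\operatorname{Re}\langle W_gW_h,a_gb_h\rangle\Big].$$

Idle perturbations do not enter $q$. The gauge directions

$$(\xi_1W-W\xi_2,\ \xi_2W-W\xi_3,\ \xi_3W-W\xi_1),\qquad \xi_i^\dagger=-\xi_i,$$

lie in its kernel by invariance. The form $q$ splits into a part for the mixed blocks and a part for the live block.

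*Mixed blocks.* Write $1$ for live and $0$ for idle. These blocks contribute

$$\sum_{\rm cyc}\mathbb E_{g,h}\big\|W_g^\dagger a_g^{10}-W_h(b_h^{01})^\dagger\big\|^2 .$$

If this vanishes, both terms in the norm equal a constant $M$. Then $a^{10}_g=W_gD^{-2}M$ and $b^{01}_h=M^\dagger D^{-2}W_h$. This is the gauge direction with $\xi_2^{10}=-D^{-2}M$.

*Live block.* For $x\in\{a,b,c\}$ put $x^L=\mathbb E_g\,\rho(g)^\dagger x_g$ and $x^R=\mathbb E_g\,x_g\rho(g)^\dagger$. Write $\|X\|_D^2=\|DX\|^2+\|XD\|^2$. The cross terms between $a$ and $b$ in $q$ are $2\operatorname{Re}\langle a^LD,Db^R\rangle-2\operatorname{Re}\langle(b^RD)^\dagger,Da^L\rangle$. Completing squares gives

$$q=\sum_{\rm cyc}\Big[\|a^LD+Db^R\|^2+\|Da^L-(b^RD)^\dagger\|^2\Big]+\sum_x\Big[\mathbb E\|x_g\|_D^2-\|x^L\|_D^2-\|x^R\|_D^2\Big].$$

The maps $P_Lx=(\rho(g)x^L)_g$ and $P_Rx=(x^R\rho(g))_g$ average over two commuting actions of $G$ that preserve $\mathbb E\|x_g\|_D^2$. They are therefore commuting orthogonal projections. Their product sends $x$ to $(\rho(g)x^0)_g$, where $x^0$ is the projection of either $x^L$ or $x^R$ onto the commutant of $\rho$. With $x^\perp=(1-P_L)(1-P_R)x$, the last bracket equals $\mathbb E\|x_g^\perp\|_D^2-\|x^0\|_D^2$.

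Put $\tilde x^{L}=x^{L}-x^0$ and $\tilde x^{R}=x^{R}-x^0$. Note that $x^0$ commutes with $D$, and write $Dx^0=x'+ix''$ with $x',x''$ Hermitian. Separating the commutant from its orthogonal complement yields

$$\begin{aligned}q={}&\sum_{\rm cyc}\Big[\|\tilde a^LD+D\tilde b^R\|^2+\|D\tilde a^L-(\tilde b^RD)^\dagger\|^2\Big]\\&+\sum_x\Big[\mathbb E\|x_g^\perp\|_D^2+2\|x'\|^2\Big]+2\|a''+b''+c''\|^2\ \ge0 .\end{aligned}$$

Suppose $q=0$. Then $x_g=\rho(g)\tilde x^L+\tilde x^R\rho(g)+\rho(g)x^0$. The first line shows that $\xi_2:=\tilde b^RD^{-1}=-D^{-1}\tilde a^L$ is skew-Hermitian, and cyclically. Thus the tilde terms form a gauge direction. The three matrices $x^0D^{-1}$ are skew-Hermitian, commute with $W$, and sum to zero, so the remaining terms form a gauge direction too.

The claim for $F$ follows from (3), since the derivative of $T$ vanishes on this kernel. ■

### 3.2. Failure of the Perfect Alignment Conjecture

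**Theorem 3 (Spurious local minima)** *Let $N=n$. Conjecture 1 fails for every nontrivial group. Furthermore, suppose that all $m_\pi\ge1$ and $\sum m_\pi d_\pi=n$.*

1. *For $\lambda=0$, the point $\Theta_m$ is a local minimum of $\mathcal H$ subject to $T=\delta$, strict modulo gauge, with*
$$\mathcal H(\Theta_m)=3n\sum_\pi d_\pi^{7/3}m_\pi^{-1/3}.$$
*If $m\ne d$, it is not perfectly aligned and its value exceeds the minimum $3n^2$.*
2. *For $\lambda>0$, the point $\Theta_m$ is a local minimum of $F$, and $\mathcal O_m$ attracts all nearby trajectories. It is a global minimum if and only if $m=d$.*

*A choice $m\neq d$ exists exactly when $G$ is nonabelian.*

**Proof** There are no idle coordinates, so Lemma 2 gives quadratic growth of $\mathcal L$ away from $\mathcal O_m$. For $\lambda=0$, the point is feasible by (2), and $\mathcal H-\mathcal L$ is constant on the feasible set. This proves local minimality. The value is $3n\operatorname{Tr}D^4$, and $\operatorname{Tr}D^3=n$. By Jensen's inequality it exceeds $3n^2$ unless $D$ is scalar. Alignment requires $D^2\propto D$, which also makes $D$ scalar. Finally, $D$ is scalar only for $m=d$.

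For $\lambda>0$, local minimality and attraction follow from Lemma 2 and (S2). Huh, Horesh and Jeong (2025) prove that $n\times n$ matrices satisfy

$$\|XY\|^2+\|YZ\|^2+\|ZX\|^2\ge3\,|\tfrac1n\operatorname{Tr}XYZ|^{4/3}.$$

Hence $2nF\ge n^2\min_{t\ge0}[(1-t)^2+3\lambda t^{4/3}]$, and $\Theta_d$ attains this bound. Equality forces $T$ to vanish off the support of $\delta$. For $\Theta_m$, equation (2) then makes all $w_\pi$ equal, so $m=d$.

If $G$ is abelian, $m=d$ is forced. Otherwise we may take the vector $m^\flat$ that gives multiplicity $n-N_1+1$ to the trivial representation and multiplicity $1$ to all others.

It remains to refute the conjecture for an arbitrary group. Let $(f_g)$ be an orthonormal basis, $v$ a unit vector and $x=n^{1/3}$. Set

$$A_g=x\,vf_g^\dagger,\qquad B_h=x\sum_gf_gf_{gh}^\dagger,\qquad C_k=x\,f_{k^{-1}}v^\dagger .$$

This point is feasible. The gradient of $\mathcal H$ there is $4x^2(nA,B,nC)$, and that of $\operatorname{Re}\sum_{ghk=e}T_{ghk}$ is $x(nA,B,nC)$. So the point is stationary. It is not aligned, because $C_kA_g$ has rank $1$ and $B_h$ has rank $n$. ■

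For $S_3$, the multiplicities $(3,1,1)$ give $\mathcal H\approx121.2$, against a minimum of $108$. There are four valid vectors $m$ for $S_3$, so $S_3\times\mathbb Z_k$ has at least $4^{n/6}-1$ spurious orbits. The affine group of $\mathbb F_q$ has order $n=q(q-1)$ and an irreducible of dimension $q-1$. There $\mathcal H(\Theta_{m^\flat})\ge(3-o(1))n^{13/6}$, so local minima can be suboptimal by an unbounded factor.

## 4. Structure of Gradient Flow

From now on $\lambda>0$, and $\Theta(t)$ solves (1) with $\Theta(0)=\alpha\Theta_{\rm in}$. Asymptotic notation in $\alpha$ refers to $\alpha\to0$, with $\lambda$ and $\Theta_{\rm in}$ fixed. We say that the flow **reaches the state $(m,Y)$** if, at some time and in some gauge depending on $\alpha$, it equals $\Theta_m+O(\alpha)$ and has idle block $\alpha Y+o(\alpha)$. The initial state is $(0,\Theta_{\rm in})$.

An idle perturbation $Y=(A,B,C)$ has Fourier components

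$$Y^\pi=\big(\mathbb E_gA_g\otimes\bar\pi(g),\ \mathbb E_gB_g\otimes\bar\pi(g),\ \mathbb E_gC_g\otimes\bar\pi(g)\big),$$

with $|Y|^2=\sum d_\pi|Y^\pi|_F^2$. For a triple of matrices $X$, put $\Phi(X)=\operatorname{Re}\operatorname{Tr}(X_1X_2X_3)$. By (2),

$$F(\Theta_m+Y)=F(\Theta_m)-\sum_\pi d_\pi\varphi_\pi\Phi(Y^\pi)+O(|Y|^4),\qquad\varphi_\pi:=2\lambda w_\pi.\tag{4}$$

The *rate* $\varphi_\pi$ equals $1$ if $m_\pi=0$, and is $O(\lambda)$ otherwise. This difference is what favors irreducibles that have not yet been learned.

**Lemma 4 (Plateau)** *Suppose the flow reaches $(m,Y)$ at time $t_\alpha$. Let $Y(s)$ solve*

$$\frac{d}{ds}Y^\pi=\varphi_\pi\nabla\Phi(Y^\pi),\qquad Y(0)=Y.\tag{5}$$

*In a suitable gauge, $\Theta(t_\alpha+s/\alpha)=\Theta_m+\alpha Y(s)+o(\alpha)$ for every $s>0$ before the blow-up time of (5).*

**Proof** Change the gauge by $I+O(\alpha)$ so that $\Theta(t_\alpha)-\Theta_m$ is normal to $\mathcal O_m$. This changes the idle block by $O(\alpha^2)$. Let $F_3$ be the cubic Taylor term of $F$ at $\Theta_m$. While $Z(s)=(\Theta(t_\alpha+s/\alpha)-\Theta_m)/\alpha$ is bounded,

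$$Z'=-\alpha^{-1}\nabla^2F(\Theta_m)Z-\nabla F_3(Z)+O(\alpha).$$

By Lemma 2, the component of $Z$ orthogonal to the Hessian kernel is $O(e^{-cs/\alpha}+\alpha)$. By Gronwall's inequality, the kernel component converges to the gradient flow of $F_3$ restricted to the kernel.

To identify this restriction, expand the identity $F(e^{\epsilon\xi}\cdot(\Theta_m+\epsilon Y))=F(\Theta_m+\epsilon Y)$. The Hessian contributes only $O(\epsilon^4)$, so $F_3(\xi\cdot\Theta_m+Y)=F_3(Y)$. Thus the gauge component stays zero in the limit, and (4) gives (5). ■

We next study the cubic flow $X'=\nabla\Phi(X)$, that is, $X_1'=(X_2X_3)^\dagger$ and cyclically. Let

$$\mathcal S=\{3^{-1/2}(xy^\dagger,yz^\dagger,zx^\dagger):|x|=|y|=|z|=1\},$$

and let $\mathcal K$ be the cone over $\mathcal S$. The flow on $\mathcal K$ is radial.

We will use the following observation twice. Let $\varepsilon$ be the distance from a trajectory of $-\nabla f$ to a locally invariant set. Let $\theta$ be a nearest point and $\Delta$ the displacement from it. Moving $\theta$ along the flow bounds the upper derivative:

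$$\tfrac12(\varepsilon^2)'\le-\nabla^2f(\theta)[\Delta,\Delta]+C\varepsilon^3 .\tag{6}$$

**Lemma 5 (Rank-one blow-up)** *For $\omega\in\mathcal S$, the form $\nabla^2\Phi(\omega)$ is nonpositive on the normal space of $\mathcal K$. For an open set $\mathcal U$ of initial values, of full measure, the cubic flow blows up at a finite time $s^*$, and $X/|X|$ converges to some $\omega\in\mathcal S$. On $\mathcal U$, the quantities $s^*$ and $\omega$ are continuous, and $\sup_s\operatorname{dist}(X(s),\mathcal K)$ is locally bounded.*

**Proof** By unitary invariance and scaling, work at $(E_{11},E_{11},E_{11})$. The quadratic term of $\Phi$ in a perturbation $(a,b,c)$ is $\operatorname{Re}\sum_{\rm cyc}(ab)_{11}$. A normal vector satisfies $a_{1j}=-\overline{b_{j1}}$ for $j>1$, and cyclically. Its entries $a_{11},b_{11},c_{11}$ have equal imaginary parts and real parts summing to zero. The quadratic term is therefore nonpositive. On the unit sphere the Hessian is $\nabla^2\Phi-3\Phi I$, so $\mathcal S$ is a nondegenerate manifold of local maxima.

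Put $\zeta=\operatorname{Tr}(X_1X_2X_3)$. Along the flow,

$$\zeta'=|\nabla\Phi|^2\ge9|\zeta|^2/|X|^2,\qquad(|X|^2)'=6\operatorname{Re}\zeta .$$

Assume that the conserved quantity $\operatorname{Im}\zeta$ is nonzero, as holds almost everywhere. If $\operatorname{Re}\zeta\le0$ forever, then $|X|$ is bounded and $\zeta'$ is bounded below by a positive constant, a contradiction. So $\Phi$ becomes positive.

In the time $\int|X|\,ds$, the direction $X/|X|$ follows gradient ascent of $\Phi$ on the sphere. Hence eventually $|X|'\asymp|X|^2$. The flow blows up, with $s^*-s\asymp1/|X|$, and the rescaled time tends to infinity. By (S1) the direction converges to a critical point with $\Phi>0$.

After scaling, this critical point satisfies $X_2X_3=X_1^\dagger$ and its cyclic shifts. As in the alignment lemmas of Huh and Jeong, it follows that $X_1X_1^\dagger=X_3^\dagger X_3=(X_1X_1^\dagger)^2$, and cyclically. In suitable bases all three matrices therefore equal $I_k\oplus0$. If $k\ge2$, changing two diagonal entries to $1\pm\epsilon$ in all three matrices increases $\Phi/|X|^3$ at second order. By (S1), $k=1$ almost everywhere. (He et al. (2026) use a similar strict-saddle argument for single neurons.)

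Openness and continuity follow from (S2) and $s^*-s\asymp1/|X|$. Finally, (6) gives $\varepsilon'\le C\varepsilon^2$ for $\varepsilon=\operatorname{dist}(X,\mathcal K)$. Since $\varepsilon=o(|X|)$, there is a time $s_0$ with $C\varepsilon(s_0)(s^*-s_0)<\frac12$. This inequality persists for nearby initial values, and it gives $\varepsilon\le2\varepsilon(s_0)$ after $s_0$. ■

For the component $\pi$, view $x,y,z\in\mathbb C^{N_0}\otimes\mathbb C^{d_\pi}$ as $N_0\times d_\pi$ matrices. The direction $\omega$ then corresponds to the idle slices

$$\tfrac{d_\pi}{\sqrt3}\big(x\pi(g)y^\dagger,\ y\pi(g)z^\dagger,\ z\pi(g)x^\dagger\big).\tag{7}$$

Let $\sigma(\omega)$ be the smallest of the $d_\pi$-th singular values of $x,y,z$. If $\sigma(\omega)>0$, let $\Pi_\omega=(\Pi_1,\Pi_2,\Pi_3)$ be the projections onto the orthogonal complements, within the idle space, of their column spaces. Define the compression

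$$\Pi_\omega[\Theta]=(\Pi_1A_g\Pi_2,\ \Pi_2B_g\Pi_3,\ \Pi_3C_g\Pi_1).$$

Given nonnegative rates $\varphi$, we say that $(Y,\varphi)$ **selects** $\pi$ if $Y^\pi\in\mathcal U$, its limit direction has $\sigma(\omega)>0$, and under (5) it blows up strictly before every other component.

**Lemma 6 (Remainder)** *Suppose $(Y,\varphi)$ selects $\pi$, with blow-up time $s^*$. Let $\omega(s)$ be the direction of the point of $\mathcal K$ nearest to $Y^\pi(s)$. Then*

$$Y^+:=\lim_{s\uparrow s^*}\Pi_{\omega(s)}[Y(s)]$$

*exists. Selecting $\pi$ is an open condition on $(Y,\varphi)$, and $\omega$ and $Y^+$ depend continuously on $(Y,\varphi)$.*

**Proof** By Lemma 5, only the $\pi$ component of $Y^+$ needs an argument. Put $\varepsilon=\operatorname{dist}(Y^\pi,\mathcal K)$. Near $\mathcal K$, the velocity $\omega'(s)$ is a smooth function of $Y^\pi$ that is homogeneous of degree one and vanishes on $\mathcal K$. So it is $O(\varepsilon)$. Multiplying a factor of $Y^\pi$ on either side by the corresponding projection also gives $O(\varepsilon)$. Hence $\Pi_{\omega(s)}[Y^\pi(s)]$ has derivative $O(\varepsilon^2)$. This is locally uniformly bounded, so the limit exists locally uniformly. ■

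We read $Y^+$ in orthonormal bases of the ranges of $\Pi_\omega$. These can be chosen measurably in $\omega$, and continuously near any given $\omega$. Write $m+\pi$ for $m$ with $m_\pi$ increased by one. The next result, proved in Appendix A, shows that the small remainder survives the passage to the next saddle.

**Proposition 7 (One step)** *There is a positive nondecreasing function $\lambda_*$ on $(0,1]$, depending only on $G$ and $N$, with the following property. Suppose the flow reaches $(m,Y)$, and $(Y,\varphi)$ selects $\pi$ with direction $\omega$. Suppose that $m_\pi=0$ or $\pi$ is trivial, and that $\lambda<\lambda_*(\sigma(\omega)/2)$. Then the flow later reaches $(m+\pi,Y^+)$.*

We can now prove the main theorem. Let $\mathbf 1$ denote the vector with all multiplicities equal to one.

**Theorem 8 (What gradient flow learns)**

1. *Let $G$ be any finite group and $N\ge N_1$. For almost every $\Theta_{\rm in}$ there are $\lambda_0>0$ and an ordering $\pi_1,\pi_2,\dots$ of the irreducibles such that, for each $\lambda\in(0,\lambda_0)$, the flow passes successively within $O(\alpha)$ of*
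$$\mathcal O_{\pi_1},\ \mathcal O_{\pi_1+\pi_2},\ \dots,\ \mathcal O_{\mathbf 1}.$$
*If $N=N_1$, it converges to a point of $\mathcal O_{\mathbf 1}$ for all sufficiently small $\alpha$.*
2. *Let $G$ be nonabelian and $N=n$. There are a nonempty open set $\Omega$ and $\lambda_0>0$ such that, for each $\Theta_{\rm in}\in\Omega$ and $\lambda\in(0,\lambda_0)$, the flow converges to a point of the spurious orbit $\mathcal O_{m^\flat}$ for all sufficiently small $\alpha$.*

*Consequently, let $N=n$, let $\Theta_{\rm in}$ be standard complex Gaussian, and let $p(\alpha,\lambda)$ be the probability of converging to $\mathcal O_d$, the globally optimal scaled regular representation. Then*

$$\lim_{\lambda\to0}\liminf_{\alpha\to0}p=1\ \text{ if $G$ is abelian},\qquad\limsup_{\lambda\to0}\limsup_{\alpha\to0}p<1\ \text{ otherwise}.$$

**Proof** *Part 1.* First iterate $(m,Y)\mapsto(m+\pi,Y^+)$ with the limiting rates $\varphi_\pi=\mathbf 1\{m_\pi=0\}$, from a Gaussian $\Theta_{\rm in}$. We claim that every step is almost surely defined, and that, given the earlier selections, the unlearned components have an absolutely continuous joint law.

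Assume absolute continuity at the current step. Each unlearned component lies in $\mathcal U$ almost surely. Under Gaussian measure, its limit direction is uniform on $\mathcal S$, by unitary invariance of the cubic flow. Since $N\ge N_1$ gives $N_0\ge d_\pi$, the event $\sigma(\omega)=0$ is Lebesgue null. Blow-up times are homogeneous of degree $-1$, so ties are null as well. Thus some unlearned $\pi$ is selected.

Now condition on $Y^\pi$, which determines $s^*$ and $\Pi_\omega$. The other unlearned components pass through a diffeomorphism, their time-$s^*$ flow, and then through a surjective linear map, the compression. Both preserve absolute continuity. This proves the claim.

Fix $\Theta_{\rm in}$ for which all steps are defined. The true rates tend to the limiting ones as $\lambda\to0$. By Lemma 6, for small $\lambda$ they give the same selections, with $\sigma(\omega)$ bounded away from zero. Proposition 7 then applies at every step. If $N=N_1$, the orbit $\mathcal O_{\mathbf 1}$ has no idle space, so it is attracting by Lemma 2 and (S2).

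*Part 2.* Put $L=n-N_1>0$. Consider the initial point

$$A_g=B_g=C_g=\bigoplus_\pi y_\pi\pi(g)\oplus\operatorname{diag}(v_1,\dots,v_L),$$

where the $y_\pi$ are distinct and $\min y_\pi>v_1>\dots>v_L>0$. Under (5), the coefficient $y$ of each copy of $\pi$ obeys $y'=\varphi_\pi y^2$. With the limiting rates, the irreducibles are selected in decreasing order of $y_\pi$. After these steps, every nontrivial component is zero. The trivial component is an $L\times L$ diagonal matrix with distinct positive entries, the same in all three factors.

For the remaining steps, divide all rates by $2\lambda$, which only changes time. The new rates $w_\pi$ have positive limits as $\lambda\to0$. Zero components never blow up, so the trivial representation is selected $L$ more times, and we arrive at $m^\flat$.

By Lemma 6, this finite sequence of selections persists for all $\Theta_{\rm in}$ in a neighborhood $\Omega$ and all small $\lambda$, with $\sigma(\omega)$ bounded below. Proposition 7 brings the flow within $O(\alpha)$ of $\mathcal O_{m^\flat}$, which is attracting by Theorem 3.

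For abelian $G$ we have $N_1=n$ and $\mathbf 1=d$. The two limits now follow from Fatou's lemma, since $\Omega$ has positive Gaussian measure. ■

## 5. Conclusion and Future Work

HyperCube's success on groups cannot be explained by a landscape without traps. At width $n$, the objective stabilizes every representation that contains all irreducibles, whatever its multiplicities. The dynamics supply a different explanation: irreducibles not yet learned grow faster than those already present. This guarantees the regular representation for abelian groups. For arbitrary groups it suggests the width $N_1$, at which training provably converges to a complete set of irreducibles and fits the table up to $O(\lambda)$.

Our analysis covers complex parameters and a fully observed table, with $\alpha\to0$ taken before $\lambda\to0$. It gives no explicit thresholds. It does not address real parameters or partial tables, which are used in the experiments of Huh (2025). We also leave open the size of the failure probability for a given nonabelian group, and whether abelian groups have spurious local minima that small initialization avoids.

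## References

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31:53–98, 1979.

J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

D. Huh. Discovering group structures via unitary representation learning. In *ICLR*, 2025.

D. Huh, L. Horesh, and H. Jeong. Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization. arXiv:2511.23152, 2025.

D. Huh and H. Jeong. Theoretical analysis of HyperCube objective for group representation learning.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.

A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025.

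J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488, 2023.

D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## Appendix A. Passage Between Consecutive Saddles

This appendix proves Proposition 7. We construct exact trajectories from $\mathcal O_m$ to $\mathcal O_{m+\pi}$, and show that the true flow stays within $O(\alpha)$ of their union. Throughout, $d$ stands for $d_\pi$ and $d\le N_0$. Either $m_\pi=0$ or $\pi$ is trivial. We identify $\omega\in\mathcal S$ with the slices (7).

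**Lemma 9 (Exit curves)** *There is a map*

$$\gamma(\omega,r)=\Theta_m+r\omega+r^2\beta(\omega,r),\qquad\omega\in\mathcal S,\quad0\le r\le\bar r,$$

*with $\beta$ of class $C^1$, such that each curve $r\mapsto\gamma(\omega,r)$, $r>0$, is a trajectory with $\dot r\asymp r^2$.*

*For every $s>0$ there is $\lambda_*(s)>0$ such that the following holds when $\lambda<\lambda_*(s)$ and $\sigma(\omega)\ge s$. All slices along the continued trajectory are annihilated on each side by $\Pi_\omega$, and the trajectory converges to a point of $\mathcal O_{m+\pi}$. From any fixed positive radius onward, the convergence is exponential, uniformly in $\omega$.*

**Proof** *Case 1: $m_\pi=0$.* By (1) and Schur orthogonality, the set of points $\Theta_m+Y$, with $Y$ idle and having only a $\pi$ component, is invariant. On it write $Y^\pi=ru$ with $|u|_F=1$, and rescale time by $r$. The flow becomes

$$r'=r\big(3\Phi(u)+O(r)\big),\qquad u'=\nabla_{\rm sphere}\Phi(u)+O(r).$$

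This system is smooth in $(r,u,\lambda)$, including at $r=0$ and $\lambda=0$. By the proof of Lemma 5, the equilibria $\{0\}\times\mathcal S$ satisfy (S2), with one unstable direction, transverse to $r=0$. Their unstable curves define $\gamma$, with $\beta$ bounded uniformly for $\lambda\in[0,1]$.

Take a singular value decomposition $x=\hat x\Sigma_xu_x^\dagger$, with $\hat x$ an $N_0\times d$ isometry, and do the same for $y,z$. For real $d\times d$ matrices $a,b,c$, consider the idle slices

$$A_g=\hat x\,\big(a\odot u_x^\dagger\pi(g)u_y\big)\,\hat y^\dagger$$

and their cyclic analogues, where $\odot$ is the entrywise product. By (1) and Schur orthogonality, they form an invariant subspace. It contains $\omega$, and hence also the unstable curve of $\omega$, by uniqueness. This proves the claim about $\Pi_\omega$.

On this subspace, $F$ equals a constant plus

$$\frac1{2d^3}\sum_{i,j,l}\Big[(a_{ij}b_{jl}c_{li}-d)^2+\lambda d\,(a_{ij}^2b_{jl}^2+b_{jl}^2c_{li}^2+c_{li}^2a_{ij}^2)\Big].$$

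Measure the entries in units of $d^{1/3}$ and write $p=a_{ij}b_{jl}c_{li}$. Up to a constant time factor, the flow is Euclidean gradient flow for

$$f_\lambda=\sum_{i,j,l}\big[(p-1)^2+\lambda d^{1/3}(a_{ij}^2b_{jl}^2+b_{jl}^2c_{li}^2+c_{li}^2a_{ij}^2)\big].$$

The entries of $\omega$ are positive multiples of products of two singular values. So at a small radius depending only on $s$, the point $(a,b,c)$ lies in a compact subset of the open positive orthant that does not depend on $\lambda\le1$.

Start from this compact set with $\lambda=0$. Then $\dot a_{ij}=2\sum_lb_{jl}c_{li}(1-p)$, which preserves positivity. The sum of $v^2\log v-v^2/2$ over all entries $v$ has derivative $4\sum p(1-p)\log p\le0$. Thus all entries stay below some $M$. An entry below $M^{-2}$ is nondecreasing, so the entries also stay away from zero. By LaSalle's principle, every $p$ tends to $1$.

By continuity and compactness, for all small $\lambda>0$ each trajectory from the compact set reaches $\{f_\lambda<1/4\}$ with positive entries. There every $p$ exceeds $1/2$ and the pair products are bounded, so the entries remain bounded above and away from zero. In logarithmic coordinates, the region where all $p>1/2$ is convex, and $f_\lambda$ has positive definite Hessian on it. Its unique critical point there is the constant one, which in the original units is $a=b=c\equiv w$ with $w^3+2\lambda dw=d$. This point lies in $\mathcal O_{m+\pi}$. It is nondegenerate, so convergence is exponential, uniformly over the compact set.

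*Case 2: $\pi$ is trivial and $m_\pi=k\ge1$.* Let $w$ be the weight of the old trivial copies and $v=r/\sqrt3$ that of the new one. These two coordinates span an invariant plane, on which

$$\dot w=w^2(\psi-2\lambda w),\qquad\dot v=v^2(\psi-2\lambda v),\qquad\psi=1-kw^3-v^3 .$$

A center manifold $w=w_\pi+O(v^2)$ at $(w_\pi,0)$ defines $\gamma$. Its continuation is bounded and stays in $0<v<w$. The critical points in the closure of this region are $(0,0)$, $(w_\pi,0)$, and one point with $v=w>0$. The first two have higher loss than the trajectory. The third lies in $\mathcal O_{m+\pi}$ and is a nondegenerate minimum in the plane. ■

There are finitely many pairs $(m,\pi)$, so a single nondecreasing $\lambda_*$ serves for all of them. Let $\mathcal N$ be the union of all gauge images of $\gamma$. We call $r$ the *radius* and $\omega$ the *direction* of a point of $\mathcal N$. After shrinking $\bar r$, its distance from $\mathcal O_m$ is $\sqrt d\,r(1+O(r))$ and is comparable to $r$.

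**Lemma 10 (Normal curvature)** *If $\theta\in\mathcal N$ has radius $r\in(0,\bar r)$ and $\Delta$ is normal to $\mathcal N$ at $\theta$, then*

$$\nabla^2F(\theta)[\Delta,\Delta]\ge-Cr^2|\Delta|^2 .$$

**Proof** We may assume $\theta=\gamma(\omega,r)$. Split $\Delta$ orthogonally into a part tangent to $\mathcal O_m$ at $\Theta_m$, an idle part $\Delta_0$, and the rest $\Delta_+$. Orthogonality to the gauge directions at $\theta$ makes the first part $O(r|\Delta|)$. Orthogonality to $\partial_r\gamma$ and $r^{-1}\partial_\omega\gamma$ makes the part of $\Delta_0^\pi$ tangent to $\mathcal K$ at $\omega$ also $O(r|\Delta|)$. By (4) and Lemma 5,

$$\nabla^3F(\Theta_m)[\omega,\Delta_0,\Delta_0]=-d\,\varphi_\pi\nabla^2\Phi(\omega)[\Delta_0^\pi,\Delta_0^\pi]\ge-Cr|\Delta|^2 .$$

Now expand $\nabla^2F(\theta)=\nabla^2F(\Theta_m)+r\nabla^3F(\Theta_m)[\omega]+O(r^2)$. Lemma 2 gives the lower bound $c|\Delta_+|^2-Cr|\Delta_+||\Delta|-Cr^2|\Delta|^2$, which implies the claim. ■

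The exponent $2$ is essential, because $\int r^2\,dt$ converges along an exit curve while $\int r\,dt$ diverges.

**Proof of Proposition 7** Constants may depend on $\lambda$ and $Y$. They do not depend on $\alpha$ or on a small radius $\eta\ll\bar r$, which we fix below.

*1. Entry.* By Lemma 4, we can let $s_\alpha\uparrow s^*$ so slowly that, at some time $t_0$ and in some gauge,

$$\Theta(t_0)=\Theta_m+\alpha Y(s_\alpha)+o(\alpha).$$

Let $r_0\omega_0$ be the point of $\mathcal K$ nearest to $\alpha Y^\pi(s_\alpha)$. We may also arrange $r_0\le\sqrt\alpha$. Then $\alpha/r_0\to0$ and $\omega_0\to\omega$. By Lemma 5, the point $\theta_0=\gamma(\omega_0,r_0)$ is within $\varepsilon_0\le K\alpha$ of $\Theta(t_0)$, for a constant $K$. By Lemma 6,

$$\Pi_{\omega_0}[\Theta(t_0)]=\alpha Y^++o(\alpha).\tag{8}$$

*2. Doubling.* Suppose $\theta_j\in\mathcal N$ has direction $\omega_j$ and radius $r_j\in[r_0,\eta]$, and lies at distance $\varepsilon_j\le2K\alpha$ from $\Theta(t_j)$. Run a reference trajectory from $\theta_j$ until its radius doubles, at time $t_{j+1}\le t_j+C/r_j$. Within $O(r_j)$ of $\mathcal O_m$, the Hessian of $F$ is at least $-Cr_j$. Gronwall's inequality therefore keeps the true and reference trajectories within $C\alpha$ of each other.

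Let $\theta_{j+1}$ be a point of $\mathcal N$ nearest to $\Theta(t_{j+1})$. For small $\eta$ and $\alpha$, nearest points during this interval have radius comparable to $r_j$, and $\frac32r_j\le r_{j+1}\le3r_j$. By (6) and Lemma 10,

$$\varepsilon_{j+1}\le\varepsilon_j\exp(Cr_j+C\alpha/r_j).$$

The exponents sum to $O(\eta+\alpha/r_0)$. For small $\eta$, the bound $\varepsilon_j\le2K\alpha$ thus persists up to the first index $J$ with $r_J>\eta$.

*3. The idle block.* Concatenate the slices of one factor of $\theta_j$ into an $N\times nN$ matrix. It has $N-N_0$ singular values of order one. By (7), its next $d$ singular values are a fixed multiple of $r_j$ times those of $x$, $y$ or $z$, up to $O(r_j^2)$. The rest vanish.

The point $\theta_{j+1}$ is within $C\alpha$ of the end of the $j$-th reference trajectory. Since $x,y,z$ have unit norm, Weyl's inequality gives

$$|\sigma(\omega_{j+1})-\sigma(\omega_j)|\le C(r_j+\alpha/r_j).$$

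Fix $\eta$ small enough that $\sigma(\omega_j)\ge\sigma(\omega)/2$ for all $j\le J$.

Let $\Pi^j$ be $\Pi_{\omega_j}$, transported to the gauge of $\theta_j$. The nonzero singular values above are at least $cr_j$, so $|\Pi^{j+1}-\Pi^j|\le C\alpha/r_j$. In particular $\Pi^J\to\Pi_\omega$.

On $[t_j,t_{j+1}]$, the projections $\Pi^j$ annihilate the reference trajectory. Multiplying a slice of $\Theta(t)$ on either side by the corresponding projection therefore gives $O(\alpha)$. Every term of (1) contains two such factors after compression, so

$$\tfrac d{dt}\Pi^j[\Theta(t)]=O(\alpha^2).\tag{9}$$

The same one-sided bounds show that replacing $\Pi^j$ by $\Pi^{j+1}$ at time $t_{j+1}$ changes the compression by $O(\alpha^2/r_j)$. Summing over $j$ gives a total change of $O(\alpha^2/r_0)=o(\alpha)$. With (8), we obtain $\Pi^J[\Theta(t_J)]=\alpha Y^++o(\alpha)$.

*4. Landing.* By Lemma 9, the trajectory from $\theta_J$ converges exponentially, uniformly in $\alpha$, to some $\theta_\infty\in\mathcal O_{m+\pi}$. The idle projections of $\theta_\infty$ are $\Pi^J$, and its Hessian is positive semidefinite by Lemma 2. The distance $\varepsilon$ between this trajectory and the true one therefore satisfies

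$$\dot\varepsilon\le C\big(e^{-c(t-t_J)}+\varepsilon\big)\varepsilon .$$

So $\varepsilon$ remains $O(\alpha)$ for a further time $c^{-1}\log(1/\alpha)$. At the end of that time, $\Theta=\theta_\infty+O(\alpha)$. Estimate (9) holds throughout, so the idle block changes by only $O(\alpha^2\log(1/\alpha))$.

Finally, choose orthonormal bases of the ranges of $\Pi^J$ that converge to those chosen for $\Pi_\omega$. In the resulting gauge, the flow has reached $(m+\pi,Y^+)$. ■
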